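\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\w}{\mathbf w}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bz}{\mathbf z}
\newcommand{\bp}{\mathbf p}
\newcommand{\be}{\mathbf e}
\newcommand{\bd}{\mathbf d}
\newcommand{\bB}{\mathbf B}
\newcommand{\bG}{\mathbf G}
\newcommand{\bR}{\mathbf R}
\newcommand{\bT}{\mathbf T}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Algorithmic Regularization in Lifted Matrix Sensing:\\ A Sharp Rank-1 Law over an Infinite Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma, Lavaei and Sojoudi showed that gradient descent (GD) with a small initialization keeps the order-$l$ tensor lift of matrix sensing approximately rank-1. Their theorem covers a finite horizon during which the iterates are close to zero, and it needs a spectral gap that is absent whenever the search rank exceeds one. We first prove a gap-free version for every rank, valid up to a scale that does not depend on the initialization scale. We then remove the horizon. For a rank-1 ground truth and a restricted isometry constant $\delta\le c/\sqrt l$, every iterate after a short transient is within relative Frobenius distance $O(l\delta^2)$ of a rank-1 tensor, and GD converges to the lifted ground truth. The constants are independent of the dimension and of $l$. A matching lower bound shows that the worst-case distance is $\Theta(\min\{1,l\delta^2\})$. We also show that the infinite-horizon statement fails for a ground truth of rank two, even when $\delta=0$.
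\end{abstract}

\section{Introduction}

Matrix sensing is the non-convex problem of recovering a positive semidefinite matrix $M^*\in\RR^{n\times n}$ of rank at most $r$ from the measurements
\[
b=\cA(M^*)=[\langle A_1,M^*\rangle,\dots,\langle A_m,M^*\rangle]^\top ,
\]
where the $A_i$ are known symmetric matrices. Special cases include phase retrieval, matrix completion and the training of quadratic neural networks. The Burer--Monteiro approach \cite{bm} minimizes $\|\cA(XX^\top)-b\|^2$ over $X\in\RR^{n\times r}$. It has no spurious local minima when the restricted isometry (RIP) constant is below $1/2$, and it can have them otherwise \cite{zhang}.

To deal with spurious solutions, \cite{mmls} (for $r=1$) and \cite{mls} (for general $r$) replace $X$ by a tensor $\w\in(\RR^{n\times r})^{\otimes l}$. Identify $\w$ with a matrix $W\in\RR^{n^l\times r^l}$ through the Kronecker product. Up to a constant factor, the lifted problem is
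\begin{equation}\label{eq:lift}
\min_{\w}\ h^l(\w):=\frac14\sum_{i_1,\dots,i_l}\big(\langle A_{i_1}\otimes\dots\otimes A_{i_l},WW^\top\rangle-b_{i_1}\cdots b_{i_l}\big)^2 .
\end{equation}
The known benefits of \eqref{eq:lift} concern tensors that are nearly of the form $X^{\otimes l}$. The implicit regularization theorem of Ma, Lavaei and Sojoudi \cite[Theorem~1]{mls} states that GD produces such tensors without any constraint. Fix a finite horizon $T$ and start from $\epsilon x_0^{\otimes l}$, with $\|x_0\|=1$ and $\epsilon$ small enough. Then the iterates are ``$\kappa$-rank-1'' from the time
\begin{equation}\label{eq:old}
\left\lceil \ln\Big(\frac{1}{\kappa|v_1^\top x_0|^l}\Big)\Big/\ln\Big(\frac{1+\eta\sigma_1^l(U)}{1+\eta\sigma_2^l(U)}\Big)\right\rceil
\end{equation}
until time $T$. Here $\eta$ is the step size, $U=I_r\otimes\sum_ib_iA_i$, and $v_1$ is a leading singular vector of $U$.

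This theorem has two limitations. First, $\sigma_1(U)=\sigma_2(U)$ whenever $r\ge2$, so \eqref{eq:old} is finite only when $r=1$. Second, $\epsilon$ is chosen after $T$, and so small that the dynamics remain linear. The theorem therefore stops before the loss has decreased appreciably, and it does not describe the point that GD reaches. We ask: \emph{when does the rank-1 bias last along the whole trajectory, and where does the trajectory end?}

\subsection{Related Works}

\textbf{Lifted matrix sensing}. The papers \cite{mmls,mls} give conditions under which rank-1, or nearly rank-1, critical points of \eqref{eq:lift} have escape directions. Shen et al.\ \cite{sod} simulate these directions in the matrix space, and use \cite[Theorem~1]{mls} as their description of the lifted trajectory. We know of no stronger description, and of no earlier proof that GD on \eqref{eq:lift} reaches the ground truth.

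\textbf{Small initialization}. Recovery by GD in over-parametrized matrix sensing is proved in \cite{lmz,ss}. The comparison of the early iterates with a power method comes from \cite{ss} and was carried over to \eqref{eq:lift} in \cite{mls}. Our rank-two counterexample is an instance of incremental learning \cite{jin}. For CP factorizations, \cite{razin} shows that gradient flow follows a rank-1 trajectory over finite times. For tubal factorizations, \cite{karnik,liu} prove recovery. These works optimize over factors. In \eqref{eq:lift} the variable is the full tensor, and RIP is assumed only for $\cA$, not for its tensor power.

\textbf{Tools from other areas}. We use the multiplicativity of the spectral norm of nonnegative tensors \cite{zch}. We expand a function of a Kronecker-structured operator into product operators, in the spirit of \cite{gras}. Our local argument combines a supremum in time with a sum in time, as Lei and Lin do for the Navier--Stokes equations \cite{leilin}. The versions that we need are proved in the appendix.

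\subsection{Main Contributions}
\begin{enumerate}
\item We prove the rank-1 bias for every $r$, in Frobenius norm, with no RIP assumption and no gap below the top eigenvalue (Theorem~\ref{thm:general}).
\item For a rank-1 ground truth and RIP constant $\delta\le c/\sqrt l$, we prove the bias over an infinite horizon with error $O(l\delta^2)$, together with exact recovery (Theorem~\ref{thm:main}). Corollary~\ref{cor:over} treats an over-estimated rank. Theorem~\ref{thm:hard} allows every $\delta<1$ under an alignment condition.
\item We prove that the error $l\delta^2$ is optimal, and that the restriction to a rank-1 ground truth cannot be dropped (Theorem~\ref{thm:lower}).
\end{enumerate}

\section{Preliminaries}

Throughout, $l\ge2$ and $b\neq0$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ are absolute.

\begin{definition}[RIP]
We say that $\cA$ is $\delta$-RIP if $(1-\delta)\|M\|_F^2\le\|\cA(M)\|^2\le(1+\delta)\|M\|_F^2$ for all symmetric $M$ of rank at most $2$. We write $L$ for any constant such that $\|\cA(M)\|^2\le L\|M\|_F^2$ for all symmetric $M$ of rank at most $2r$.
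\end{definition}

\begin{definition}[Nuclear norms and rank-1 defect]
The nuclear norm $\|\w\|_*$ is the infimum of $\sum_j\prod_i\|x_{j,i}\|$ over real decompositions $\w=\sum_jx_{j,1}\otimes\dots\otimes x_{j,l}$. Allowing complex factors gives a norm $\|\w\|_\CC$, and $\|\w\|_F\le\|\w\|_\CC\le\|\w\|_*$. The \emph{rank-1 defect} of $\w\ne0$ is
\[
\kappa(\w):=\min_{c\in\RR,\ X\in\RR^{n\times r}}\frac{\|\w-cX^{\otimes l}\|_F}{\|\w\|_F},
\]
and $\kappa(0):=0$.
\end{definition}

The sine of the angle between lines is a metric, so
\begin{equation}\label{eq:sine}
\kappa(\w)\le\kappa(\bu)+\|\w-\bu\|_F/\|\bu\|_F .
\end{equation}

In \cite{mls}, closeness to rank one is expressed as a ratio of ``v-eigenvalues''. Read literally, the second v-eigenvalue is always zero, because every two-dimensional subspace contains a nonzero tensor orthogonal to $\w$. The property that \cite{mls} goes on to use is $\|\w^\dagger\|_S\le\kappa\|\w\|_S$, where $\|\cdot\|_S$ is the spectral norm and $\w^\dagger$ is the residual of the best rank-1 approximation. Our upper bounds imply this property, since
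\[
\frac{\|\w^\dagger\|_S}{\|\w\|_S}\le\frac{\|\w^\dagger\|_F}{\|\w\|_S}=\frac{\kappa(\w)}{\sqrt{1-\kappa(\w)^2}} .
\]

Define
\[
B=\sum_ib_iA_i,\qquad T(X,Y,Z)=\sum_i\langle A_i,XY^\top\rangle A_iZ .
\]
Let $\bB=B^{\otimes l}$ and $\bT=T^{\otimes l}$ be the linear and trilinear maps that apply $B$ and $T$ in each mode. GD on \eqref{eq:lift} is
\begin{equation}\label{eq:gd}
\w_{t+1}=(I+\eta\bB)\w_t-\eta\,\bT(\w_t,\w_t,\w_t),\qquad \w_0=\epsilon X_0^{\otimes l},\quad\|X_0\|_F=1 .
\end{equation}
Both maps commute with permutations of the modes, so every $\w_t$ is symmetric.

Let $\lambda=\lambda_{\max}(B)$, which is positive because $\langle B,M^*\rangle=\|b\|^2$. Let $P$ be the projector onto its eigenspace. Let $\beta$ be the largest value of $|\lambda'|/\lambda$ over the eigenvalues $\lambda'\ne\lambda$ of $B$, or $0$ if there are none. We write
\[
\mu=\eta\lambda^l,\qquad \chi=\|PX_0\|_F^l,\qquad s_t=\epsilon(1+\mu)^t,\qquad \tau_t=\frac{\mu t}{1+\mu}.
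\]
We always assume $\chi>0$, which holds for almost every $X_0$.

\section{Implicit Bias for General $r$ without a Spectral Gap}\label{sec:general}

While $\w_t$ is small, it is close to $(I+\eta\bB)^t\w_0$. This is a binomial average of the tensors $(B^jX_0)^{\otimes l}$, each of which has rank one. The binomial distribution concentrates, so the average is nearly rank-1 even if the top eigenvalues of $B$ are not separated. We only need the sign condition
\begin{equation}\label{eq:sign}
\beta_-:=\max\{0,-\lambda_{\min}(B)/\lambda\}<1 .
\end{equation}
For odd $l$ this is implicit in \cite{mls}, whose proof treats $\sigma_1(U)>\sigma_2(U)$ as a positive eigenvalue of $U$. Some such condition is needed: if $B=\mathrm{diag}(1,-1)$, the average aligns with $X_0^{\otimes l}+(BX_0)^{\otimes l}$. If all $A_i\succeq0$, as for quadratic networks, then $\beta_-=0$.

\begin{theorem}\label{thm:general}
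Let $r\ge1$ and $0<\mu\le1$, assume \eqref{eq:sign}, and put $\Lambda=(L/\lambda)^l$. For every $\epsilon>0$ and $t\ge0$,
\begin{equation}\label{eq:gap}
\kappa(\w_t)\le\frac{e^{-(1-\beta)\tau_t}+4\Lambda s_t^2}{\chi}.
\end{equation}
Moreover, whenever $\tau_t\ge1$,
\begin{equation}\label{eq:gapfree}
\kappa(\w_t)\le\frac{3\ln^2(e\tau_t/\chi)}{\tau_t}+\frac{2e^{-(1-\beta_-)\tau_t}+4\Lambda s_t^2}{\chi}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:general}. Both bounds allow $\lambda$ to have any multiplicity, and \eqref{eq:gapfree} does not involve $\beta$. For a target defect $\kappa_0$, they remain useful until $s_t$ is of order $\sqrt{\kappa_0\chi/\Lambda}$, a scale independent of $\epsilon$. When \eqref{eq:old} is finite, the waiting time given by \eqref{eq:gap} can exceed it by a factor $O(l)$, but the conclusion is in a stronger norm.

\section{Implicit Bias over an Infinite Horizon}\label{sec:main}

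Now let $r=1$ and $M^*=zz^\top$ with $\|z\|=1$, and suppose that $\cA$ is $\delta$-RIP. Rescaling $\cA$ does not change \eqref{eq:gd} when $\mu$ is fixed. In the analysis we therefore rescale so that $\|b\|=1$, which gives $\lambda\ge1$ and $\eta\le\mu$. Let $v$ be a unit top eigenvector of $B$ with $v^\top z\ge0$, and put
\[
\bv=v^{\otimes l},\qquad\bz=z^{\otimes l},\qquad G=\sum_iA_izz^\top A_i,\qquad\bG=G^{\otimes l},\qquad\bR=I-2\eta\bG .
\]
We have $\bB=\bT(\bz,\bz,\cdot)$ and $\bG=\bT(\bz,\cdot,\bz)$, and $\bT$ is symmetric in its first two arguments. Hence the error $\be_t=\w_t-\bz$ satisfies
\begin{equation}\label{eq:error}
\be_{t+1}=\bR\be_t-\eta\big[\bT(\be_t,\be_t,\bz)+\bT(2\bz+\be_t,\be_t,\be_t)\big].
\end{equation}

There are two obstacles. RIP controls $\bT$ directly only on rank-1 tensors, which leads us to nuclear norms. Also, $\bG$ has eigenvalues near $2^{-l}$, so a direct perturbation argument would require $\delta$ to be exponentially small in $l$. We proceed in three steps:
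\begin{enumerate}
\item We construct norms in which weakly damped directions are also weakly forced.
\item We show in these norms that GD follows the segment from $0$ to $\bv$ and is then captured by $\bz$.
\item We convert closeness in these norms into a second-order bound on $\kappa$.
\end{enumerate}
The proofs for this section are in Appendix~\ref{app:main}.

\subsection{Graded Nuclear Norms}

\begin{definition}[Graded norms]\label{def:graded}
Fix a real unit vector $p$ and a weight $\omega\ge1$. Write $\CC^n=V_0\oplus V_1$ with $V_0=\CC p$ and $V_1=p^\perp$. For $S\subseteq[l]$, let $\bu_S$ be the component of $\bu$ that lies in $V_1$ in the modes of $S$ and in $V_0$ in the other modes. We call $|S|$ its \emph{degree}. Put
\[
[\bu]_k=\Big(\sum_{|S|=k}\|\bu_S\|_\CC^2\Big)^{1/2},\qquad\omega_k=\omega^k\exp(k^{3/4}),\qquad\gamma_k=2^{-k}e^{-\sqrt k},
\]
and define
\[
\|\bu\|_-=\sum_{k=0}^l\gamma_k\omega_k[\bu]_k,\qquad\|\bu\|_0=\sum_{k=0}^l\omega_k[\bu]_k,\qquad\|\bu\|_+=\sum_{k=0}^l(1+k)\omega_k[\bu]_k .
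\]
\end{definition}

The number $\gamma_k$ will be a lower bound on the damping in degree $k$. The forcing term $\bT(\be,\be,\bz)$ matches this damping at the exponential scale, and the factor $\exp(k^{3/4})$ absorbs the subexponential losses.

\begin{definition}[Admissibility]
Let $K\ge1$. Three norms $\|\cdot\|_-\le\|\cdot\|_0\le\|\cdot\|_+$ are \emph{$K$-admissible} if $\|\bz\|_+,\|\bv\|_+\le2$ and the following hold for all real tensors and all integers $j\ge0$:
\begin{align}
\|\bT(\bu_1,\bu_2,\bu_3)\|_+&\le K\|\bu_1\|_0\|\bu_2\|_0\|\bu_3\|_-,\tag{N1}\\
\|\bT(\bu,\bu,\bz)\|_+&\le K\|\bu\|_0\|\bu\|_-,\tag{N2}\\
\|\bB^j\bu\|_+&\le K\lambda^{lj}\|\bu\|_+,\tag{N3}\\
\sup_{t\ge0}\|\bR^t\bu\|_0+\eta\sum_{t\ge0}\|\bR^t\bu\|_-&\le K\|\bu\|_+.\tag{N4}
\end{align}
\end{definition}

\subsection{Main Ideas and Results}

The key estimate is that the graded norms are admissible with a constant that depends on neither $n$ nor $l$.

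\begin{proposition}\label{prop:norms}
There are absolute constants $K,C_1\ge1$ and $\xi_1\in(0,1]$ with the following property. Let $0<\xi\le\xi_1$, $0<\delta\le\xi/(6\sqrt l)$ and $0<\mu\le1/8$. Let $p$ be the unit top eigenvector of $G$ with $p^\top z>0$, and put $\bp=p^{\otimes l}$ and $\omega=\xi/(\sqrt l\,\delta)$. Then the graded norms are $K$-admissible, and
\[
\|\bz-\bp\|_+\le C_1\xi,\qquad\|\bv-\bp\|_+\le C_1\xi .
\]
\end{proposition}

Any admissible triple controls the whole trajectory, however long GD takes to leave the origin.

\begin{proposition}\label{prop:dyn}
For $K\ge1$ and $0<\rho\le1$ there is $\theta=\theta(K,\rho)\in(0,1]$ with the following property. Suppose that three norms are $K$-admissible, that $0<\mu\le1/8$, and that for some time $t_1$ and some $\alpha_0\in(0,1]$,
\[
\|\bv-\bz\|_+\le\theta,\qquad\|\w_{t_1}/\alpha_0-\bv\|_+\le\theta .
\]
Then for each $t\ge t_1$ there is $\alpha>0$ with $\|\w_t/\alpha-\bz\|_0\le\rho$. Moreover, $\w_t\to\bz$ at a linear rate.
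\end{proposition}

Closeness in $\|\cdot\|_0$ makes the degree-$k$ part of $\w_t$ of relative size at most $\omega^{-k}$. The degree-one part is tangent to the set of rank-1 tensors, so the defect is $O(\omega^{-2})$. This gives our main result.

\begin{theorem}\label{thm:main}
There are absolute constants $c_0,C_0>0$ such that the following holds. Let $r=1$ and $M^*=zz^\top$ with $\|z\|=1$, and let $\cA$ be $\delta$-RIP with $0<\delta\le c_0/\sqrt l$. If $0<\mu\le1/8$ and $0<\epsilon\le\epsilon_0(l,\delta,\chi)$, then
\begin{equation}\label{eq:main}
\kappa(\w_t)\le\chi^{-1}e^{-\mu t/2}+C_0\,l\delta^2\qquad\text{for all }t\ge0,
\end{equation}
and $\w_t$ converges to $z^{\otimes l}$ or $-z^{\otimes l}$ at a linear rate. If $X_0=v$, the first term in \eqref{eq:main} can be omitted.
\end{theorem}

Normalized Gaussian measurements are $\delta$-RIP with high probability once $m\ge Cn/\delta^2$ \cite{cp}. Thus $O(ln)$ measurements suffice for exact recovery by plain GD in a space of dimension $n^l$. The search rank may also be over-estimated.

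\begin{corollary}\label{cor:over}
Keep the assumptions of Theorem~\ref{thm:main} on $M^*$, $\cA$ and $\mu$, and let $r\ge1$ be arbitrary. Write $PX_0=\chi^{1/l}vy^\top$ with $\|y\|=1$. For all sufficiently small $\epsilon$, depending on the instance, $X_0$, $l$ and $\mu$, the bound \eqref{eq:main} holds with $2C_0$ in place of $C_0$, and $\w_t$ converges to a global minimizer of \eqref{eq:lift}. This minimizer tends to $(zy^\top)^{\otimes l}$ as $\epsilon\to0$.
\end{corollary}

When the RIP constant is large, alignment of $v$ with $z$ can take its place.

\begin{theorem}\label{thm:hard}
For every $l\ge2$, $\delta\in[0,1)$ and $\kappa_0\in(0,1]$ there is $\theta_0>0$, independent of $n$, such that the following holds. Let $r=1$ and $M^*=zz^\top$ with $\|z\|=1$, and let $\cA$ be $\delta$-RIP. Assume that \eqref{eq:sign} holds, that $\lambda$ is simple, and that $\|v-z\|\le\theta_0$. If $0<\mu\le\frac18\big(\frac{1-\delta}{1+\delta}\big)^l$ and $0<\epsilon\le\epsilon_0(l,\delta,\kappa_0,\beta,\chi)$, then
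\[
\kappa(\w_t)\le\chi^{-1}e^{-(1-\beta)\tau_t}+\kappa_0\qquad\text{for all }t\ge0,
\]
and $\w_t$ converges to $z^{\otimes l}$ or $-z^{\otimes l}$ at a linear rate.
\end{theorem}

This covers the perturbed matrix completion benchmark of \cite{yalcin,mmls,mls}, with $z$ proportional to the indicator vector of the odd indices. For a small perturbation parameter $\varrho>0$, that instance has $\delta$ close to $1$ and exponentially many spurious local minima. Its matrix $B$ is a positive multiple of $\varrho^2\mathbf 1\mathbf 1^\top+(1-\varrho^2)I$ on the odd coordinates and vanishes elsewhere. Hence $v=z$, and Theorem~\ref{thm:hard} applies to it and to all sufficiently close rank-1 instances.

\section{The Infinite-Horizon Bounds are Sharp}\label{sec:lower}

One might hope that \eqref{eq:main} holds with an error that vanishes as $\epsilon\to0$, or that it holds for every rank. Both statements are false. The proofs are in Appendix~\ref{app:lower}.

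\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following hold for all $l\ge2$ and $0<\mu\le1/8$.
\begin{enumerate}
\item[(a)] For every $\delta\in(0,1)$ there is a $\delta$-RIP instance with $r=1$ and $\beta=0$ on which GD with $X_0=v$ satisfies
\[
\sup_t\kappa(\w_t)\ge c\min\{1,l\delta^2\}\qquad\text{for all sufficiently small }\epsilon .
\]
\item[(b)] Let $n=r=2$ and $M^*=\mathrm{diag}(1,\frac12)$. Let $\cA$ be an isometry on symmetric matrices, and let $X_0$ be diagonal with positive diagonal entries. Then $\liminf_{\epsilon\to0}\sup_t\kappa(\w_t)\ge1/8$.
\end{enumerate}
In both cases the bound is attained at times that tend to infinity as $\epsilon\to0$.
\end{theorem}

Consider the worst case over $\delta$-RIP instances with $r=1$, started from $X_0=v$. Theorems~\ref{thm:main} and~\ref{thm:lower}(a), together with $\kappa\le1$, give
\[
\sup_{\text{instances}}\ \limsup_{\epsilon\to0}\ \sup_{t\ge0}\ \kappa(\w_t)=\Theta\big(\min\{1,l\delta^2\}\big).
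\]
The early-phase analysis in \cite{mls} suggests that a higher lifting order strengthens the rank-1 bias. Over the whole trajectory, the worst-case defect grows linearly in $l$ until it reaches a constant.

\section{Conclusion}

The early rank-1 bias of GD in lifted matrix sensing holds for every rank and needs no gap below the top eigenvalue. For a rank-1 ground truth, we determined the worst-case defect along the whole trajectory up to absolute constants, and proved exact recovery when $\delta\le c_0/\sqrt l$. In that range the unlifted problem is already benign, and Theorem~\ref{thm:lower} shows that RIP alone cannot guarantee a small defect at all times much beyond it. Our lower bounds concern the Frobenius defect at intermediate times. They do not rule out convergence to the ground truth for larger $\delta$ or higher rank.

\appendix

\section{Supporting Lemmas}

We abbreviate $\bT(\bu,\bu,\bu)$ to $\bT(\bu)$. The normalized linear trajectory is
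\[
\tilde\w_t=(1+\mu)^{-t}(I+\eta\bB)^tX_0^{\otimes l}.
\]

\begin{lemma}\label{lem:cubic}
Let $\Lambda>0$, and let $\|\cdot\|$ be a norm with $\|X_0^{\otimes l}\|\le1$, $\|\bB\bu\|\le\lambda^l\|\bu\|$ and $\|\bT(\bu)\|\le\Lambda\lambda^l\|\bu\|^3$ for all $\bu$. If $4\Lambda s_t^2\le1$, then $\|\w_t-s_t\tilde\w_t\|\le4\Lambda s_t^3$ and $\|\w_t\|\le2s_t$.
\end{lemma}
\begin{proof}
We use induction on $t$. By \eqref{eq:gd},
\[
\w_t-s_t\tilde\w_t=-\eta\sum_{j<t}(I+\eta\bB)^{t-1-j}\bT(\w_j).
\]
The norm of the right-hand side is at most $8\Lambda s_t\,\mu\sum_{j<t}s_j^2\le4\Lambda s_t^3$. The second claim follows because $\|\tilde\w_t\|\le1$.
\end{proof}

\begin{lemma}\label{lem:logistic}
Let $0<\mu\le1/2$ and $0<\alpha_0\le1$. Put $\alpha_{t+1}=\alpha_t+\mu\alpha_t(1-\alpha_t^2)$ and $a_t=\alpha_0(1+\mu)^t$. Then
\[
\frac{a_t}{1+a_t}\le\alpha_t\le\min\{1,a_t\}.
\]
\end{lemma}
\begin{proof}
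We have $\alpha_t\le\alpha_{t+1}\le(1+\mu)\alpha_t$ and $1-\alpha_{t+1}=(1-\alpha_t)(1-\mu\alpha_t(1+\alpha_t))\ge0$ by induction. This gives the upper bound. Since $(1+\mu)(1-\mu\alpha_t(1+\alpha_t))\le1+\mu(1-\alpha_t^2)$, each step multiplies $(1-\alpha_t)/\alpha_t$ by at most $1/(1+\mu)$. Hence this ratio is at most $1/a_t$.
\end{proof}

\begin{lemma}\label{lem:calculus}
Let $G\succ0$, $0<\gamma<\Gamma$ and $4\eta\Gamma\le1$. If $\bu$ lies in the spectral subspace of $\bG=G^{\otimes l}$ for the interval $[\gamma,\Gamma]$, then
\[
\|(I-2\eta\bG)^t\bu\|_\CC\le\big(1+2\ln(\Gamma/\gamma)\big)e^{-\eta\gamma t}\|\bu\|_\CC .
\]
\end{lemma}
\begin{proof}
Put $\ell=\ln(\Gamma/\gamma)$ and $f(s)=(1-2\eta\gamma e^s)^t$ for $s\in[0,\ell]$. With $x=\eta\gamma e^s\le1/4$, we have $|f|\le e^{-\eta\gamma t}$ and $|f'|\le4xte^{-2xt}\le2e^{-\eta\gamma t}$. Expand $f(s)=\sum_{j\ge0}c_j\cos(\pi js/\ell)$. Integration by parts, Cauchy--Schwarz and Parseval's identity give
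\[
\sum_j|c_j|\le\|f\|_\infty+\ell\|f'\|_\infty .
\]
For real $s$, the operator $\bG^{\mathrm is}=(G^{\mathrm is})^{\otimes l}$ is a tensor power of a unitary matrix, so it preserves $\|\cdot\|_\CC$. Therefore each operator $\cos\big(\frac{\pi j}{\ell}\ln(\bG/\gamma)\big)$ is a contraction in this norm. Summing over $j$ proves the claim.
\end{proof}

The next lemma uses the notation of Definition~\ref{def:graded}. Let $F:(\CC^n)^d\to\CC^n$ be $d$-linear, with $d\le3$. We say that a polynomial with nonnegative coefficients
\[
\phi(x,y)=\sum_{i\in\{0,1\}^d,\ j\in\{0,1\}}\phi_{ij}\,x_1^{i_1}\cdots x_d^{i_d}y^j
\]
\emph{majorizes} $F$ if the $V_j$-component of $F(u_1,\dots,u_d)$ has norm at most $\phi_{ij}$ for all unit vectors $u_s\in V_{i_s}$. Define
\[
\Sigma(x,y)=(1+y)\prod_s(1+x_s)-1,\qquad D(x,y)=\Big((1+y^2)\prod_s(1+x_s^2)\Big)^{1/2}.
\]

\begin{lemma}\label{lem:tensorize}
Let $\phi$ majorize $F$. Let $a,a_1,\dots,a_d>0$, $\vartheta\ge0$ and $0<\sigma\le1$. Suppose that a function $N(x,y)$ satisfies, for all $x,y\ge0$,
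\[
\phi(x_1/a_1,\dots,x_d/a_d,ay)\le1+N+\vartheta^2+\vartheta\Sigma,\qquad1+(1+\sigma)N\le D .
\]
If each $\bu_s$ has only components of degree $k_s$, then for every $k$,
\[
a^k\,[F^{\otimes l}(\bu_1,\dots,\bu_d)]_k\le e^{16l\vartheta^2/\sigma}\prod_sa_s^{k_s}[\bu_s]_{k_s}.
\]
\end{lemma}
\begin{proof}
Put $\zeta=(1-D^{-2})^{1/2}$. The second hypothesis gives
\[
\frac{1+N}D\le1-\frac{\sigma}{1+\sigma}\Big(1-\frac1D\Big)\le1-\frac{\sigma\zeta^2}4 .
\]
The polynomial $\Sigma$ has at most $15$ monomials, and their squares sum to $D^2-1$. Hence $\Sigma\le\sqrt{15}\,\zeta D$. Maximizing over $\zeta$ shows that the rescaled $\phi$ is at most $\Theta D$, where $\Theta=1+16\vartheta^2/\sigma$. Equivalently, the $(d+1)$-linear form $\psi$ on Euclidean $\RR^2$ with the nonnegative coefficients $\psi_{ij}=\phi_{ij}a^j\prod_sa_s^{-i_s}$ has norm at most $\Theta$.

As in \cite{zch}, the form $\psi^{\otimes l}$ on $\RR^{\{0,1\}^l}$ then has norm at most $\Theta^l$. Indeed, split each argument as $f_s=(f_s^0,f_s^1)$ according to its first index. By induction on $l$,
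\[
|\psi^{\otimes l}(f_1,\dots,f_d,g)|\le\Theta^{l-1}\sum_{i,j}\psi_{ij}\|g^j\|\prod_s\|f_s^{i_s}\|\le\Theta^l\|g\|\prod_s\|f_s\| .
\]
A nuclear decomposition of a component $\bu_S$ can be projected so that its factors lie in the corresponding spaces $V_0$ and $V_1$, without increasing its cost. Consequently,
\[
\|F^{\otimes l}(\bu_1,\dots,\bu_d)_S\|_\CC\le\sum_{S_1,\dots,S_d}(\phi^{\otimes l})_{S_1\dots S_d,S}\prod_s\|(\bu_s)_{S_s}\|_\CC .
\]
Apply the bound on $\psi^{\otimes l}$ to $f_s(S)=a_s^{|S|}\|(\bu_s)_S\|_\CC$, and take the supremum over unit vectors $g$ supported on $|S|=k$.
\end{proof}

\section{Additional Details for General $r$}\label{app:general}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We have $\langle T(X,Y,Z),Z'\rangle=\langle\cA(XY^\top),\cA(ZZ'^\top)\rangle$. The symmetric parts of $XY^\top$ and $ZZ'^\top$ have rank at most $2r$, so $\|T(X,Y,Z)\|_F\le L\|X\|_F\|Y\|_F\|Z\|_F$. It follows that $\|\bT(\bu)\|_*\le L^l\|\bu\|_*^3$. By \eqref{eq:sign}, $\|B\|_2=\lambda$. Thus Lemma~\ref{lem:cubic} applies to $\|\cdot\|_*$.

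Put $q=\mu/(1+\mu)\le1/2$, $\tau=\tau_t=qt$, $\hat\bB=\bB/\lambda^l$ and $f(x)=(1-q+qx)^t$. Then $\tilde\w_t=f(\hat\bB)X_0^{\otimes l}$. The spectrum of $\hat\bB$ lies in $[-\beta_-,\beta]\cup\{1\}$, and the projector for the eigenvalue $1$ is $P^{\otimes l}$. In particular $\|\tilde\w_t\|_F\ge\chi$. By \eqref{eq:sine},
\begin{equation}\label{eq:reduce}
\kappa(\w_t)\le\kappa(\tilde\w_t)+4\Lambda s_t^2/\chi .
\end{equation}
This also holds when $4\Lambda s_t^2>1$, because $\kappa\le1$. On $[-1,1]$ we have $0\le f(x)\le e^{-\tau(1-x)}$. Hence $\|\tilde\w_t-(PX_0)^{\otimes l}\|_F\le e^{-(1-\beta)\tau}$, and \eqref{eq:gap} follows.

For \eqref{eq:gapfree}, let $j=\lceil\tau\rceil$. We compare $\tilde\w_t$ with the rank-1 tensor $\hat\bB^jX_0^{\otimes l}$. Let $x=1-y\in[0,1]$. The weighted AM--GM inequality gives $f(x)\ge x^\tau\ge x^j$. Using $(1-y)e^y\ge1-y^2$ and Bernoulli's inequality, we also get
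\[
\frac{x^j}{f(x)}\ge(1-y)\big((1-y)e^y\big)^\tau\ge1-y-\tau y^2 .
\]
Put $N=\ln(e\tau/\chi)\ge1$. Then
\[
|f(x)-x^j|\le
\begin{cases}
(2N^2/\tau)f(x),&x\ge0,\ 1-x\le N/\tau,\\
e^{-N}\le\chi/\tau,&x\ge0,\ 1-x>N/\tau,\\
e^{-\tau}+\beta_-^\tau\le2e^{-(1-\beta_-)\tau},&-\beta_-\le x<0.
\end{cases}
\]
The spectral theorem gives $\kappa(\tilde\w_t)\le(2N^2+1)/\tau+2e^{-(1-\beta_-)\tau}/\chi$. Together with \eqref{eq:reduce}, this proves \eqref{eq:gapfree}.
\end{proof}

We will also need a nuclear-norm form of \eqref{eq:gap}. If $J$ is binomial with parameters $(t,q)$, then $\tilde\w_t=\mathbb E\,((B/\lambda)^JX_0)^{\otimes l}$. Telescoping over the modes gives $\|((B/\lambda)^jX_0)^{\otimes l}-(PX_0)^{\otimes l}\|_*\le l\beta^j$. Therefore, whenever $4\Lambda s_t^2\le1$,
\begin{equation}\label{eq:entry}
\|\w_t/s_t-(PX_0)^{\otimes l}\|_*\le le^{-(1-\beta)\tau_t}+4\Lambda s_t^2 .
\end{equation}

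\section{Additional Details for the Infinite Horizon}\label{app:main}

Recall that $\|z\|=\|b\|=1$. After this normalization, the RIP bounds $1-\delta$ and $1+\delta$ can be replaced by $1/L$ and $L$, where $L=(1+\delta)/(1-\delta)$.

\subsection{Admissibility of the Graded Norms}

\begin{proof}[Proof of Proposition~\ref{prop:norms}]
The hypotheses give $\omega\ge6$ and $l\omega^2\delta^2=\xi^2\le1$. By taking $\xi_1$ small, we may assume that $\sqrt l\,\delta$ is below any given absolute constant.

\emph{Step 1: consequences of RIP.} Define the four-linear forms
\begin{align*}
Q(u_1,u_2,u_3,u_4)&=u_4^\top T(u_1,u_2,u_3),\\
Q_0(u_1,u_2,u_3,u_4)&=\tfrac12\big[(u_1^\top u_3)(u_2^\top u_4)+(u_1^\top u_4)(u_2^\top u_3)\big],
\end{align*}
and put $E=Q-Q_0$. For real unit vectors $x$ and $u$, apply RIP to $xx^\top\pm uu^\top$ and polarize. This gives $|E(x,x,u,u)|\le L-1\le3\delta$. The form $E$ is symmetric in its first two arguments and in its last two, and a symmetric bilinear form attains its norm on the diagonal. Hence $|E|\le3\delta$ on all real unit vectors. Splitting into real and imaginary parts gives $|E|\le12\delta$ on complex unit vectors. Moreover, $E(z,z,z,z)=0$.

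It follows that $\|B-zz^\top\|_2\le3\delta$ and $\|G-\frac12(I+zz^\top)\|_2\le3\delta$. Thus $\lambda$ is simple, $\beta\le3\delta$, and $\|v-z\|,\|p-z\|=O(\delta)$. In particular, $E=O(\delta^2)$ when each of its arguments is $p$ or $z$. The top eigenvalue $g$ of $G$ therefore satisfies $1=z^\top Gz\le g=Q(z,p,z,p)\le1+O(\delta^2)$. The other eigenvalues of $G$ lie in $[\frac12-3\delta,\frac12+3\delta]$.

For $x\in\{z,v\}$ and $k\ge1$, we have $[x^{\otimes l}]_k\le\binom lk^{1/2}(C\delta)^k\le(C\sqrt l\,\delta)^k$. Also $1-(x^\top p)^l=O(l\delta^2)$. Hence
\[
\|x^{\otimes l}-\bp\|_+\le O(\xi^2)+\sum_{k\ge1}(2eC\xi)^k\le C_1\xi .
\]
Since $\|\bp\|_+=1$, this also gives $\|\bz\|_+,\|\bv\|_+\le2$.

\emph{Step 2: proof of (N4).} Since $p$ is an eigenvector of $G$, the operator $\bG$ preserves the subspace indexed by each $S$. If $|S|=k$, its spectrum there lies in $[(\frac12-3\delta)^k,g^l]$. This interval is contained in $[\gamma_k,2]$, because $(1-6\delta)^k\ge e^{-12\delta\sqrt l\sqrt k}\ge e^{-\sqrt k}$. Since $\ln(2/\gamma_k)\le2(1+k)$ and $\eta\le1/8$, Lemma~\ref{lem:calculus} gives
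\[
[\bR^t\bu]_k\le5(1+k)e^{-\eta\gamma_kt}[\bu]_k .
\]
As $\eta\gamma_k\sum_{t\ge0}e^{-\eta\gamma_kt}\le2$, property (N4) holds with constant $15$.

\emph{Step 3: a common estimate.} By Step 1, each of the following maps is majorized by the listed polynomial plus $O(\delta^2)+O(\delta)\Sigma$:
\[
\begin{array}{ll}
T:&1+\frac12(x_1+x_2)(x_3+y)+x_1x_2x_3y,\\[2pt]
T(\cdot,\cdot,z):&1+\frac12(x_1+x_2)y,\\[2pt]
(B/\lambda)^j,\ j\ge1:&1.
\end{array}
\]
The first polynomial is $\frac12[(1+x_1x_3)(1+x_2y)+(1+x_1y)(1+x_2x_3)]$, which is read off from $Q_0$. The second uses $z=p+O(\delta)$ and $|Q(p,p,z,p)|\le1+O(\delta^2)$. The third uses $(B/\lambda)^j=pp^\top+O(\delta)$ and $\|B/\lambda\|_2=1$.

We apply Lemma~\ref{lem:tensorize} with $a\in\{\omega/2,2\omega\}$ and $a_s=\nu_sa$, where the numbers $\nu_s\ge1/4$ are chosen below. We take $1+N$ to be the listed polynomial after rescaling. Since $a_s\ge3/4$, we may take $\vartheta=O(\omega\delta)$, so that $l\vartheta^2=O(1)$.

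Let $\bu_s$ have degree $k_s$, and put $\bar k=\sum_sk_s$. For the output degree $k$, choose $a=\omega/2$ if $k\le\bar k$ and $a=2\omega$ otherwise. Then $a^{\bar k-k}=\omega^{\bar k-k}2^{-|\bar k-k|}$. Subadditivity of $k^{3/4}$ gives
\[
\sum_{k\ge0}(1+k)e^{k^{3/4}}2^{-|\bar k-k|}\le C(1+\bar k)e^{\bar k^{3/4}} .
\]
Consequently, provided that $1+(1+\sigma)N\le D$ for both values of $a$,
\begin{equation}\label{eq:common}
\|F^{\otimes l}(\bu_1,\dots,\bu_d)\|_+\le Ce^{C/\sigma}(1+\bar k)\,e^{\bar k^{3/4}-\sum_sk_s^{3/4}}\prod_s\nu_s^{k_s}\|\bu_s\|_0 .
\end{equation}
Note that $\bar k^{3/4}\le\sum_sk_s^{3/4}$. To check the proviso, we use
\begin{equation}\label{eq:cs}
1+\frac{x_1+x_2}{\sqrt2}(c_1y+c_2x_3)+c_3x_1x_2x_3y\le D(x,y)\qquad\text{if }c_1^2+c_2^2\le1,\ 0\le c_3\le1 .
\end{equation}
This is Cauchy--Schwarz for the vectors $(1,(x_1+x_2)/\sqrt2,x_1x_2)$ and $(1,c_1y+c_2x_3,c_3x_3y)$. The graded norms are sums over degrees, so it suffices to treat inputs that each have a single degree.

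\emph{Step 4: proofs of (N3) and (N1).} The case $j=0$ of (N3) is trivial. For $F=(B/\lambda)^j$ with $j\ge1$, take $\nu_1=\sigma=1$ and $N=0$. Then \eqref{eq:common} is (N3).

For $F=T$, take $\nu_1=\nu_2=0.9$, $\nu_3=1/4$ and $\sigma=0.1$. Since $a\ge3$, the polynomial $1+N$ has the form in \eqref{eq:cs} with $c_1\le0.79$, $c_2\le0.35$ and $c_3\le0.55$. These coefficients still satisfy the conditions in \eqref{eq:cs} after multiplication by $1.1$. Property (N1) now follows from \eqref{eq:common} and the bound $(1+\bar k)\,0.9^{k_1+k_2}4^{-k_3}\le C\gamma_{k_3}$.

\emph{Step 5: proof of (N2).} For $F=T(\cdot,\cdot,z)$, take $\sigma=(1+\bar k)^{-1/2}$ and $\nu_1=\nu_2=(1+\sigma)/\sqrt2$. Then $(1+\sigma)N=(x_1+x_2)y/\sqrt2$, so the proviso is \eqref{eq:cs} with $x_3=0$. By symmetry we may assume $k_1\le k_2$. Since $\|\bu_1\|_0=2^{k_1}e^{\sqrt{k_1}}\|\bu_1\|_-$, estimate \eqref{eq:common} gives
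\[
\|\bT(\bu_1,\bu_2,\bz)\|_+\le C\exp\Big(C\sqrt{\bar k}+\bar k^{3/4}-k_1^{3/4}-k_2^{3/4}\Big)\,2^{-(k_2-k_1)/2}\,\|\bu_1\|_-\|\bu_2\|_0 .
\]
If $k_1\ge\bar k/3$, then $k_1^{3/4}+k_2^{3/4}\ge1.1\,\bar k^{3/4}$ by concavity. Otherwise $k_2-k_1\ge\bar k/3$. In both cases the prefactor is bounded by an absolute constant. Summing over pairs of degrees proves (N2).
\end{proof}

\subsection{Main Results and Their Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:dyn}]
Put $\rho_0=\rho/(24K^3)$.

\emph{Capture.} Suppose that $\|\be_{t_2}\|_+\le\rho_0$ at some time $t_2$. For $t\ge t_2$, define
\[
Y_t=\max_{t_2\le j\le t}\|\be_j\|_0+\eta\sum_{j=t_2}^t\|\be_j\|_- .
\]
If $\|\be_j\|_0\le1$, then by (N1) and (N2) the bracket in \eqref{eq:error} at time $j$ has $\|\cdot\|_+$-norm at most $6K\|\be_j\|_0\|\be_j\|_-$. Unroll \eqref{eq:error} and apply (N4) to each term. As long as $Y_t\le1$, this gives
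\[
Y_{t+1}\le K\rho_0+6K^2Y_t^2 .
\]
Since $Y_{t_2}\le K\rho_0$ and $24K^3\rho_0\le1$, induction yields
\begin{equation}\label{eq:capture}
Y_t\le2K\rho_0\le\rho\qquad\text{for all }t\ge t_2 .
\end{equation}
Thus $\|\w_t-\bz\|_0\le\rho$ for $t\ge t_2$. Also $\sum_t\|\be_t\|_-<\infty$, so $\be_t\to0$. Property (N4) forces the spectral radius of $\bR$ to be less than one, so the convergence is linear.

\emph{Growth.} Shift time so that $t_1=0$, and let $\alpha_t$ and $a_t$ be as in Lemma~\ref{lem:logistic}. Put $\bd_t=\w_t-\alpha_t\bv$ and $y_t=\|\bd_t\|_+/a_t$. Since $\bT(\bz,\bz,\bv)=\lambda^l\bv$,
\[
\bd_{t+1}=(I+\eta\bB)\bd_t-\eta\big[\bT(\w_t)-\alpha_t^3\bT(\bz,\bz,\bv)\big].
\]
If $y_t\le1$, then $\|\w_t\|_+\le3a_t$. By (N1), the bracket then has $\|\cdot\|_+$-norm at most $27Ka_t^3(y_t+\theta)$. By (N3) and the binomial formula, $(I+\eta\bB)^j$ has operator norm at most $K(1+\mu)^j$ in $\|\cdot\|_+$. Hence, as long as $y_j\le1$ for all $j<t$,
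\[
y_t\le K\theta+27K^2\sum_{j<t}\mu a_j^2(y_j+\theta).
\]
Let $A=4/\rho_0$, and let $t_2$ be the first time with $a_{t_2}\ge A$. Then $a_{t_2}\le2A$ and $\sum_{j<t_2}\mu a_j^2\le2A^2$. The discrete Gr\"onwall inequality gives $y_t\le\bar y:=2K\theta e^{54K^2A^2}$ for $t\le t_2$, provided that $\bar y\le1$.

Choose $\theta$ so that $(1+2A)\bar y+\theta\le\rho_0/2$. By Lemma~\ref{lem:logistic},
\[
\|\w_t/\alpha_t-\bz\|_+\le(1+a_t)y_t+\theta\le\rho_0/2\qquad(t\le t_2).
\]
Finally, $1-\alpha_{t_2}\le1/A$, so $\|\be_{t_2}\|_+\le\rho_0/2+2/A=\rho_0$. The capture step applies from time $t_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $K$ from Proposition~\ref{prop:norms}, and let $\theta=\theta(K,1/4)$. Fix an absolute constant $\xi\le\xi_1$ with $C_1\xi\le\min\{\theta/2,1/4\}$. Put $c_0=\xi/6$ and $C_0=2/\xi^2$. Then $\|\bv-\bz\|_+\le\theta$. Since $\beta\le3\delta$, condition \eqref{eq:sign} holds and $(1-\beta)\tau_t\ge\mu t/2$.

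\emph{Early times.} The GD map is odd, so after a global change of sign we may assume that the limit $(PX_0)^{\otimes l}$ in \eqref{eq:entry} equals $\chi\bv$. Since $\|\bu_S\|_\CC\le\|\bu\|_*$, there is $D_0=D_0(l,\delta)\ge1$ such that $\|\cdot\|_+\le D_0\|\cdot\|_*$. Let $t_1$ be the first time with
\[
D_0le^{-(1-\beta)\tau_{t_1}}\le\chi\theta/2 .
\]
Then $\mu t_1$ is bounded in terms of $l,\delta,\chi$. Moreover, $s_{t_1}\le\epsilon e^{\mu t_1}$ and $\Lambda\le L^l$. We can therefore choose $\epsilon_0(l,\delta,\chi)$ so that
\[
s_{t_1}\le1,\qquad4\Lambda s_{t_1}^2/\chi\le\min\{\theta/(2D_0),\ l\delta^2\}.
\]
For $t\le t_1$, inequality \eqref{eq:main} follows from \eqref{eq:gap}. By \eqref{eq:entry}, Proposition~\ref{prop:dyn} applies with $\alpha_0=\chi s_{t_1}$, and it gives the convergence. If $X_0=v$, it applies directly with $t_1=0$ and $\alpha_0=\epsilon$.

\emph{Later times.} For $t\ge t_1$ there is $\alpha>0$ with $\|\w_t/\alpha-\bp\|_0\le1/2$. Rescale $\w_t$ so that its degree-zero part is $\bp$. It then has the form $\bp+\bu_1+\bu_{\ge2}$, split by degree, with
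\[
\|\bu_1\|_F\le\omega^{-1},\qquad\|\bu_{\ge2}\|_F\le\omega^{-2}.
\]
Since $\w_t$ is real and symmetric, $\bu_1=\sum_{i=1}^lp^{\otimes(i-1)}\otimes u\otimes p^{\otimes(l-i)}$ for a real vector $u\perp p$ with $l\|u\|^2\le\omega^{-2}$. The tensor $(p+u)^{\otimes l}$ has the same parts of degree zero and one. Its remaining part has squared Frobenius norm at most $\sum_{k\ge2}\omega^{-2k}/k!\le\omega^{-4}$. Hence $\kappa(\w_t)\le2\omega^{-2}=C_0l\delta^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:over}]
In this proof, constants may depend on everything except $\epsilon$. The map $x\mapsto xy^\top$ induces an isometric embedding $\iota$ of the tensor space for $r=1$. It preserves rank-1 tensors and GD trajectories. Let $\bar\w_t$ be the trajectory started at $\epsilon\chi\,\iota\bv$. Theorem~\ref{thm:main} gives $\kappa(\bar\w_t)\le C_0l\delta^2$ for all $t$.

The point $\iota\bz$ has zero loss, and the Hessian there has norm $2g^l\le4$. Near this point, each step therefore decreases $h^l$ by at least $\frac\eta2\|\nabla h^l\|_F^2$. Since $h^l$ is a polynomial, the \L ojasiewicz inequality $\|\nabla h^l\|_F\ge c\,(h^l)^{1-a}$ holds near $\iota\bz$ for some $c>0$ and $a\in(0,1)$. As in \cite{ama}, these two facts and concavity give
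\[
\|\w_{t+1}-\w_t\|_F\le C\big(h^l(\w_t)^a-h^l(\w_{t+1})^a\big).
\]
Fix a neighborhood $\mathcal N$ of $\iota\bz$ on which $\kappa\le C_0l\delta^2$. By summing the last inequality, we find $\rho'>0$ such that any trajectory that comes within $2\rho'$ of $\iota\bz$ stays in $\mathcal N$ and converges to a point of zero loss.

Apply the proof of Proposition~\ref{prop:dyn} to $\bar\w_t$, with $a_t=\chi s_t$. By \eqref{eq:capture}, there is a time $t_3\ge t_2$ with $\|\bar\w_{t_3}-\iota\bz\|_F\le\rho'$ and $t_3-t_2$ bounded independently of $\epsilon$. Thus $s_{t_3}$ is bounded. By Lemma~\ref{lem:logistic}, $\|\bar\w_t\|_F/s_t$ is bounded above and away from zero for $t\le t_3$.

Put $\bd_t=\w_t-\bar\w_t$, and let $t_1$ be the first time with $s_{t_1}\ge\sqrt\epsilon$. Applying \eqref{eq:entry} to both trajectories gives $\|\bd_{t_1}\|_F/s_{t_1}\to0$ as $\epsilon\to0$. While $\|\bd_t\|_F\le s_t$ and $t<t_3$, we have
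\[
\|\bd_{t+1}\|_F\le(1+\mu+Cs_t^2)\|\bd_t\|_F .
\]
Since $\sum_{t\le t_3}s_t^2$ is bounded, $\max_{t_1\le t\le t_3}\|\bd_t\|_F/s_t\to0$.

For small $\epsilon$, the defect bound now follows from \eqref{eq:gap} for $t\le t_1$, from \eqref{eq:sine} for $t_1\le t\le t_3$, and from $\w_t\in\mathcal N$ for $t\ge t_3$. Since $\mathcal N$ can be taken arbitrarily small, the limit of $\w_t$ tends to $\iota\bz$ as $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take all three norms equal to $\|\cdot\|_\CC$, so that $\bz$ and $\bv$ have norm one. We have $|Q|\le L$ on real unit vectors, and hence $|Q|\le4L$ on complex ones. So (N1) and (N2) hold with constant $(4L)^l$. By \eqref{eq:sign}, (N3) holds with constant $1$. For a real unit vector $x$,
\[
x^\top Gx=\|\cA(xz^\top)\|^2\in[1/(2L),L].
\]
Lemma~\ref{lem:calculus} with $[\gamma,\Gamma]=[(2L)^{-l},L^l]$ therefore gives (N4). Thus the norms are $K$-admissible for some $K=K(l,\delta)$.

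Put $\theta=\theta(K,\kappa_0)$ and $\theta_0=\theta/l$. Then $\|\bv-\bz\|_\CC\le l\|v-z\|\le\theta$. Repeat the early-time step in the proof of Theorem~\ref{thm:main}, with $D_0=1$ and with $\kappa_0$ in place of $l\delta^2$. The bound on $\mu t_1$ now also depends on $\kappa_0$ and $\beta$. This proves the claim for $t\le t_1$. For $t\ge t_1$, Proposition~\ref{prop:dyn} and \eqref{eq:sine} give $\kappa(\w_t)\le\kappa_0$ and the convergence.
\end{proof}

\section{Additional Details for the Lower Bounds}\label{app:lower}

Let $f_1,f_2\in\RR^{n\times r}$ be orthonormal. For a symmetric tensor $\w$ and $k=0,1,2$, put
\[
\psi_k(\w)=\binom lk^{1/2}\big\langle\w,f_2^{\otimes k}\otimes f_1^{\otimes(l-k)}\big\rangle,\qquad
\Psi(\w)=\psi_0(\w)\psi_2(\w)-\sqrt{\frac{l-1}{2l}}\,\psi_1(\w)^2 .
\]
The $\psi_k$ are orthonormal functionals on symmetric tensors, so the quadratic form $\Psi$ has norm at most $1$. It vanishes on every tensor $cX^{\otimes l}$. Comparing $\w$ with its best approximation of this form, whose norm is at most $\|\w\|_F$, gives
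\begin{equation}\label{eq:witness}
\kappa(\w)\ge\frac{|\Psi(\w)|}{2\|\w\|_F^2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
A $\delta$-RIP operator is also $\delta'$-RIP for every $\delta'\ge\delta$, so we may assume $\delta\le1/(6\sqrt l)$. Let $n=2$ and
\[
H=\begin{pmatrix}1&\delta/3\\ \delta/3&1\end{pmatrix},\qquad z=H^{-1}e_1 .
\]
Let $\cA(M)$ list the coordinates of $H^{1/2}MH^{1/2}$ in an orthonormal basis of the symmetric matrices. The eigenvalues of $H$ are $1\pm\delta/3$, so $\cA$ is $\delta$-RIP. Normalizing $z$ would only rescale the iterates at fixed $\mu$, so we do not normalize. We have
\[
B=e_1e_1^\top,\qquad\eta=\mu,\qquad v=e_1,\qquad T(e_1,e_1,e_1)=e_1+\tfrac\delta3e_2 .
\]

Use the graded norms with $p=e_1$ and $\omega=1/(\sqrt l\,\delta)$. The proof of (N1) used only that $|Q-Q_0|=O(\delta)$, $|Q(p,p,p,p)|\le1+O(\delta^2)$, $\omega\ge6$ and $l\omega^2\delta^2\le1$. All four conditions hold here. Hence $\|\bT(\bu_1,\bu_2,\bu_3)\|_0\le K\prod_s\|\bu_s\|_0$ for an absolute constant $K$. The operator $\bB$ is the projection onto $\bp=e_1^{\otimes l}$. When $4Ks_j^2\le1$, Lemma~\ref{lem:cubic} and trilinearity give
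\[
\|\w_j-s_j\bp\|_0\le4Ks_j^3,\qquad\|\bT(\w_j)-s_j^3\bT(\bp)\|_0\le48K^2s_j^5 .
\]

Take $f_i=e_i$. Then $|\psi_k(\bu)|\le\omega^{-k}\|\bu\|_0$ for symmetric $\bu$, and
\[
\psi_2(\bT(\bp))=\binom l2^{1/2}\frac{\delta^2}9\ge\frac{1}{18\omega^2}.
\]
Let $s_*$ be a sufficiently small absolute constant, and consider any $t$ with $2\epsilon\le s_t\le2s_*$. Summing a geometric series gives $\eta\sum_{j<t}s_j^3\ge s_t^3/8$. Since $\psi_2\circ\bB=0$ and $\psi_2(\w_0)=0$,
\[
|\psi_2(\w_t)|=\Big|\eta\sum_{j<t}\psi_2(\bT(\w_j))\Big|\ge\frac{s_t^3}{8\omega^2}\Big(\frac1{18}-48K^2s_t^2\Big)\ge\frac{s_t^3}{160\,\omega^2}.
\]
We also have $|\psi_0(\w_t)|\ge s_t/2$, $|\psi_1(\w_t)|\le4Ks_t^3/\omega$ and $\|\w_t\|_F\le2s_t$. Therefore
\[
|\Psi(\w_t)|\ge\omega^{-2}\big(s_t^4/320-16K^2s_t^6\big)\ge\omega^{-2}s_t^4/400 .
\]
By \eqref{eq:witness}, $\kappa(\w_t)\ge s_t^2\,l\delta^2/3200$. For $\epsilon\le s_*/2$, take the first $t$ with $s_t\ge s_*$. This time tends to infinity as $\epsilon\to0$, and the claim follows.
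\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Here $B=M^*$, $\eta=\mu$ and $T(X,Y,Z)=\frac12(XY^\top+YX^\top)Z$. Take $f_i=e_ie_i^\top$. Then $T(f_i,f_j,f_k)$ equals $f_i$ if $i=j=k$, and it is zero otherwise. So $\w_t$ remains in the span of the tensors $f_{i_1}\otimes\dots\otimes f_{i_l}$, and its coordinates evolve independently. A coordinate with $k$ indices equal to $2$ starts at a fixed positive multiple of $\epsilon$ and obeys
\[
c_{t+1}=c_t+\mu c_t(2^{-k}-c_t^2).
\]
Thus $2^{k/2}c_t$ satisfies the recursion of Lemma~\ref{lem:logistic} with parameter $2^{-k}\mu$.

Let $t=\lfloor\ln(1/\epsilon)/\ln(1+\mu/3)\rfloor$. As $\epsilon\to0$, the lemma shows that $2^{k/2}c_t\to1$ for $k\le1$ and that $c_t\to0$ for $k\ge2$. Hence
\[
(\psi_0,\psi_1,\psi_2)(\w_t)\to\big(1,\sqrt{l/2},0\big),\qquad\|\w_t\|_F^2\to1+l/2 .
\]
By \eqref{eq:witness},
\[
\liminf_{\epsilon\to0}\kappa(\w_t)\ge\sqrt{\frac{l-1}{2l}}\cdot\frac{l}{2(l+2)}\ge\frac18 .\qedhere
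\]
\end{proof}

\end{document}
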